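# How sharp is the self-bounding inequality for random permutations?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self-bounding function of independent variables has variance at most its mean. We find the largest variance of a self-bounding statistic of a uniform permutation of length $n$ whose mean is at most $n^\gamma$, the statistic being allowed to depend on $n$. It is asymptotic to $n^\gamma$ for $2/3<\gamma<1$, to $n^\gamma/2$ for $4/7<\gamma<2/3$, to $n^\gamma/3$ for $6/11<\gamma<4/7$, and so on, and it is $o(n^\gamma)$ for $0\le\gamma\le1/2$. We give applications to configuration functions and combinatorial entropies.

## 1 Introduction

Boucheron, Lugosi, and Massart [6] proved that a self-bounding function $Z$ of independent variables satisfies the Chernoff bounds of a Poisson variable with the same mean. Their bound on the Laplace transform also gives $\operatorname{Var}Z\le\mathbb EZ$. See [7], [12] for extensions.

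Their examples of sharpness use the actual values of the variables. Two of their main applications, the length of the longest increasing subsequence and the logarithm of the number of increasing subsequences, see only the relative order. For the first, they expected their bound not to be sharp, and indeed its mean has order $n^{1/2}$ and its variance order $n^{1/3}$ [3]. We ask how much improvement follows from order invariance alone.

The closest earlier ways of improving such variance bounds are

(1) exact formulas, as in Baik, Deift, and Johansson [3], which are available for very few statistics;

(2) hypercontractivity combined with averaging over shifts, introduced by Benjamini, Kalai, and Schramm [4], see also Chatterjee [8];

(3) versions of Talagrand's $L^1$–$L^2$ inequality on Poisson space, which need sign conditions that self-bounding functions may fail, see Nourdin, Peccati, and Yang [13] and also [5].

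As far as we know, $\operatorname{Var}Z\le\mathbb EZ$ has remained the best bound for general self-bounding permutation statistics. In Section 2 we show that the optimal constant is a step function of the growth exponent of the mean, with infinitely many steps. In Section 3 we show that, for configuration functions, order invariance forces $\operatorname{Var}Z=o(\mathbb EZ)$ up to exponent $1/2$, and that $1/2$ cannot be raised. Section 4 gives a logarithmic improvement for entropies that count subsequences, when the exponent is below $2/3$.

The upper bounds adapt the averaging idea of [4] and use the global hypercontractivity theorem of Keevash, Lifshitz, Long, and Minzer [9]. The main construction uses Talagrand's inequality for permutations [14].

## 2 The best constant for permutation statistics

Let $\pi_n$ be a uniform permutation of length $n$, that is, the relative order of $n$ independent uniform variables. Write $\pi^{(i)}$ for the pattern left when the $i$th entry of $\pi$ is deleted.

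**Definition 1** *A nonnegative function $f$ on permutations of all lengths is* self-bounding *if, for every $\pi$,*

$$0\le f(\pi)-f(\pi^{(i)})\le1\quad\text{for all } i,\tag{1}$$

$$\sum_i\big(f(\pi)-f(\pi^{(i)})\big)\le f(\pi).\tag{2}$$

*Let $V(n,k)$ be the supremum of $\operatorname{Var}f(\pi_n)$ over self-bounding $f$ with $\mathbb Ef(\pi_n)\le k$.*

These are the conditions of [6, Theorem 1], imposed at every length. Hence $V(n,k)\le k$. Put $\gamma_0=1$ and

$$\gamma_j=\frac{2j}{4j-1}\quad(j\ge1),\qquad\text{so that}\quad\gamma_1=\tfrac23,\ \ \gamma_2=\tfrac47,\ \ \gamma_3=\tfrac6{11},\ \ \gamma_j\downarrow\tfrac12 .$$

**Theorem 1** *If $j\ge1$ and $\gamma_j<\gamma<\gamma_{j-1}$, then*

$$\lim_{n\to\infty}\frac{V(n,n^\gamma)}{n^\gamma}=\frac1j .$$

*If $0\le\gamma\le1/2$, the limit is $0$. If $\gamma=\gamma_j$ with $j\ge1$, all limit points lie in $[1/(j+1),1/j]$.*

The two halves of the theorem are proved, in slightly stronger forms, in the Appendix.

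**Remarks.** 1. Without order invariance, binomial variables give the constant $1$ at every exponent $0\le\gamma<1$.

2. The Laplace transform bound of [6] is $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(e^\lambda-\lambda-1)\mathbb EZ$. Let $\gamma_j<\gamma<1$. Letting $\lambda\to0$ shows that, for permutation statistics with mean at most $n^\gamma$, its right-hand side cannot be multiplied by a constant smaller than $1/j$. Our matching upper bounds concern the variance only.

3. Here is an informal reading of the thresholds. A statistic with mean $k$ cannot resolve distances between entries below $n/k$, nor their distance from the diagonal below $n/\sqrt k$. The rarest clusters of $j$ entries that it can recognize therefore occur about $(n/\sqrt k)(n/k^2)^{j-1}$ times. It can count them only if this number is at most $k$, that is, if $k\ge n^{\gamma_j}$. Each cluster adds $1$ to the variance and $j$ to the sum in (2).

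4. The extremal statistics depend on $n$ and are not configuration functions. We do not determine the limit at $\gamma=\gamma_j$, or the exact constants for configuration functions above exponent $1/2$.

## 3 Configuration functions

A property of permutations is *hereditary* if it holds for the empty permutation and passes from $\pi$ to every $\pi^{(i)}$. Its *configuration function* is the largest length of a subsequence whose pattern has the property. This function is self-bounding [6, Section 3]. For pattern avoidance it was studied by Albert [1].

**Theorem 2** *Let $Z_n$ be the value at $\pi_n$ of the configuration function of a hereditary property, which may depend on $n$.*

*(a) If $1\le\mathbb EZ_n\le n^{1/2+o(1)}$, then $\operatorname{Var}Z_n=o(\mathbb EZ_n)$. In particular, $\operatorname{Var}Z_n=o(\sqrt n)$ for every fixed hereditary property that fails for some permutation.*

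*(b) For each $j\ge2$, the properties can be chosen so that both $\operatorname{Var}Z_n$ and $\mathbb EZ_n$ have order $n^{j/(2j-1)}$ along an infinite sequence of $n$.*

**Proof.** (a) Apply Theorem 4 of the Appendix with $d$ arbitrarily large. For a fixed property that sometimes fails, at most $C^s$ permutations of length $s$ have it, by Marcus and Tardos [11]. The number $N$ of subsequences with the property therefore satisfies

$$\mathbb EZ_n\le\mathbb E\log_2N\le\log_2\sum_s\binom ns\frac{C^s}{s!}=O(\sqrt n).\tag{3}$$

(b) Identify a finite planar set having distinct coordinates with its pattern. Call a family of $j$-point subsets *separated* if the intervals they span are pairwise disjoint on each axis. Let $F(S)$ be the largest size, capped at an integer $m$, of a separated family in $S$. Deleting a point lowers $F$ by at most one, so the property

$$|S|\le(j-1)m+F(S)$$

is hereditary. Its configuration function is at most $jm$, and equals $(j-1)m+F$ on sets of at least $jm$ points.

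Let $\eta$ be a Poisson process of intensity $t=sm^{2-1/j}$ on the unit square, with $s$ bounded and $m$ large. Let $Y_K$ count the $j$-subsets of $\eta$ that are *small*, meaning of sup-norm diameter at most $K/m$. Then $\mathbb EY_K\le s^j(2K)^{2j-2}m$, and $\operatorname{Var}Y_K=O(m)$ because $t/m^2\to0$. A separated family has at most $2m/K$ members that are not small. Thus $\mathbb EF\le m/4+\mathbb EY_8\le m/3$ for a small constant $s=s_0$.

In a $2m\times2m$ grid, the cells contain at least $j$ points independently, each with probability asymptotic to $(s/4)^j/(j!\,m)$. Visit $m$ columns in turn, choosing such a cell in an unused row whenever possible. This gives $\mathbb EF\ge2m/3$ for a large constant $s=s_1$.

Hence, for some $s\in[s_0,s_1]$ and a constant $c>0$,

$$cm\le t\frac{d}{dt}\mathbb EF=\mathbb E\,\#\{z\in\eta:F(\eta\setminus z)<F(\eta)\}.$$

Every optimal family covers all the points counted on the right. With $K=4j/c$, Mecke's formula gives

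$$\operatorname{Cov}(F,Y_K)=\mathbb E\sum_{T\subset\eta\text{ small}}\big(F(\eta)-F(\eta\setminus T)\big)\ge\frac{cm}j-\frac{2m}K=\frac{cm}{2j}.$$

By Cauchy–Schwarz, $\operatorname{Var}F\ge c'm$.

Take $n=\lfloor t\rfloor$, so that $m$ has order $n^{j/(2j-1)}\le n^{2/3}$. The event $|\eta|<jm$ has exponentially small probability. By Lemma 1(ii) with $\delta=n^{-2/5}$, replacing $\eta$ by $\pi_n$ changes the configuration function by $o(\sqrt m)$ in $L^2$. Since $\operatorname{Var}Z_n\le\mathbb EZ_n\le jm$, the claim follows. $\square$

## 4 Combinatorial entropies

Given a hereditary property, let $N(\pi)$ be the number of subsequences of $\pi$ whose pattern has it. The entropy $H=\log_2N$ is self-bounding [6, Section 4]. For these statistics, the steps of Theorem 1 below $2/3$ disappear.

**Theorem 3** *For each $\gamma<2/3$ there is a constant $C_\gamma$ such that, for $n\ge2$ and every hereditary property with $1\le\mathbb EH(\pi_n)\le n^\gamma$,*

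$$\operatorname{Var}H(\pi_n)\le C_\gamma\frac{\mathbb EH(\pi_n)}{\log n}.$$

**Proof.** We may assume that $\gamma\ge1/2$ and that $n$ is large. Adding a point $z$ to a planar set $S$ increases $H$ by $\log_2(1+N_z(S)/N(S))$, where $N_z(S)$ counts the subsets $U\subset S$ for which $U\cup z$ has the property.

Adding another point to $S$ at most doubles $N_z$, by heredity, and does not decrease $N$. It therefore at most doubles the increment due to $z$. So Lemma 3 of the Appendix applies with $\mu=2^d\beta$. Choose $c$ there so that $\beta\le n^{-c}$, and take $d=\lfloor(c/20)\log n\rfloor$. Then $8^d\mu^{1/3}\le n^{-c/5}$, and the result follows. $\square$

**Remark.** By (3), $\operatorname{Var}H(\pi_n)=O(\sqrt n/\log n)$ for every fixed hereditary property that fails for some permutation. The bound of [6] is $O(\sqrt n)$. Alexander and Zygouras [2] obtained a similar logarithmic gain for lattice polymers.

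## Appendix: Proof of Theorem 1

Theorem 1 follows from $V(n,k)\le k$ and the next two statements.

**Theorem 4** *If $d\ge1$ and $1/2\le\gamma<\gamma_d$, then $V(n,k)\le\big(\frac1{d+1}+o(1)\big)k$, uniformly for $1\le k\le n^\gamma$.*

**Theorem 5** *If $j\ge1$, $\gamma_j<\gamma\le\gamma_{j-1}$ and $\gamma<1$, then $V(n,n^\gamma)\ge\big(\frac1j-o(1)\big)n^\gamma$.*

### The upper bound

Let $f$ be self-bounding, with $\mathbb Ef(\pi_n)\le k$ and $1\le k\le n$. Take a Poisson process of intensity $n$ on $[0,1]^2\times[0,\infty)$, and regard the last coordinate as a mark. Let $\eta[q]$ consist of the planar points $z$ whose mark is at most $q(z)$. Realize $\pi_n$ as the pattern of the $n$ points with smallest marks. Put $\eta=\eta[1]$ and $Z=f(\eta)$, and write

$$\nabla_zF(\eta)=F(\eta\cup z)-F(\eta),\qquad I(z)=\mathbb E\nabla_zZ .$$

We use Mecke's formula and the chaos expansion $F=\sum_iF_i$, see [10, Chapters 4 and 18]. If $G^{\le d}$ denotes the projection of $G$ on the chaoses of order at most $d$, then

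$$\sum_{i=1}^di\,\|F_i\|_2^2=n\int\|(\nabla_zF)^{\le d-1}\|_2^2\,dz,\qquad1\le d\le\infty.\tag{4}$$

The case $d=\infty$ implies the Poincaré inequality. With (1), (2), and Mecke's formula, it gives $\operatorname{Var}Z\le n\int I\le\mathbb EZ$.

**Lemma 1** *(i) Delete each point of $S$ independently with probability $\varepsilon$. The decrease $\Delta$ of $f$ satisfies $\mathbb E\Delta\le\varepsilon f(S)$ and $\mathbb E\Delta^2\le\varepsilon f(S)+2\varepsilon^2f(S)^2$. Also, $\mathbb EZ\le(1+n^{-1/2})k$.*

*(ii) If $n^{-0.49}\le\delta\le1/2$ and $|q-1|\le\delta$, then $\|f(\eta[q])-f(\pi_n)\|_2^2=O(\delta k+\delta^2k^2)$.*

**Proof.** (i) By (2) and induction, deleting $r$ uniformly chosen points out of $N$ retains, in expectation, at least a fraction $(N-r)/N$ of $f$. This bounds $\mathbb E\Delta$. It also gives $\mathbb Ef(\pi_N)\le k\max(1,N/n)$, which bounds $\mathbb EZ$.

For the second moment, give the points independent uniform clocks in $[0,1]$, and delete in order those that ring before time $\varepsilon$. Each drop is at most $1$, and the conditional expectation of the sum of the later drops is at most $\varepsilon f(S)$. Expanding the square gives $\mathbb E\Delta^2\le(1+2\varepsilon f(S))\mathbb E\Delta$.

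(ii) The variable $f(\eta[1+\delta])$ has mean and variance at most $3k$. By (i),

$$\|f(\eta[1+\delta])-f(\eta[1-\delta])\|_2^2=O(\delta k+\delta^2k^2).$$

Both $f(\eta[q])$ and $f(\pi_n)$ lie between these two variables, except with probability smaller than any power of $n$. On the exceptional event use $f(S)\le k+|S|$. $\square$

The next lemma transfers a result of [9] to Poisson space.

**Lemma 2** *Let $G$ be a $[0,1]$-valued function of $\eta\cap\Omega$, where $\Omega\subset[0,1]^2$ is Borel. If $\mathbb EG(\eta\cup T)\le\mu$ for almost all $T\subset\Omega$ of each size $0,\dots,d$, then $\|G^{\le d}\|_2^2\le8^d\mu^{1/3}\mathbb EG$.*

**Proof.** Lemma 3.6 of [9] states the following. Let $F$ have degree at most $d$ on the $p$-biased cube, $p\le1/2$. Suppose that $F$ and all its iterated differences in distinct coordinates have second moment at most $\alpha$. Then $\|F\|_4^4\le125^d\alpha\|F\|_2^2$.

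Partition $\Omega$ into cells, each containing a small mean number $\nu$ of points. Let $G'$ be the conditional expectation of $G$ given the cells' occupancy indicators, and let $F$ be its part of degree at most $d$.

The law of a cell conditioned to be empty is at most $e^\nu$ times its Poisson law. Conditioned to be occupied, it is at most $e^\nu$ times the Poisson law with one uniform point added. So after fixing at most $d$ indicators, $G'$ has mean at most $e^{d\nu}\mu$. Its differences of order at most $d$ thus have second moments at most $\alpha=4^de^{d\nu}\mu$. By orthogonality, so do those of $F$.

Hölder's inequality gives $\|F\|_2^2=\mathbb E[FG']\le\|F\|_4(\mathbb EG)^{3/4}$, and hence

$$\|F\|_2^2\le(500^de^{d\nu}\mu)^{1/3}\,\mathbb EG .$$

Now refine along a generating sequence of partitions. Polynomials of degree at most $d$ in cell counts are dense in the sum of the chaoses of order at most $d$. Each is an $L^2$ limit of polynomials of degree at most $d$ in finer occupancy indicators. Therefore $\|G^{\le d}\|_2\le\liminf\|F\|_2$. $\square$

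Fix $1/2\le\gamma<2/3$ and $0<c<1/8$, and assume $k\le n^\gamma$. Put

$$\delta=n^{-\gamma/2-c},\qquad\varepsilon=n^{-\gamma-c},\qquad\beta=n^{3\gamma/2-1+2c}.$$

Let $\bar I(z)$ be the average of $I$ over the square $Q(z)=(1-\varepsilon)z+[0,\varepsilon]^2$, and let $\Gamma=\{I+\bar I>\beta\}$.

**Lemma 3** *Let $d\ge1$, possibly depending on $n$. Suppose that $\mathbb E\nabla_zf(\eta\cup T)\le\mu$ for almost all $z$ and $T$ outside $\Gamma$ with $|T|<d$. Then*

$$\sqrt{\operatorname{Var}f(\pi_n)}\le\sqrt{\Big(\frac1{d+1}+8^d\mu^{1/3}\Big)\mathbb EZ}+O\big(\sqrt{kn^{-c}\log n}\big).$$

**Proof.** Add to $\eta$ a point with prescribed abscissa and uniform ordinate. Given its length, the resulting pattern is uniform. Thus $\int I(x,y)\,dy$ does not depend on $x$, and is at most $2k/n$. The same holds with the axes exchanged. Consequently $\int\bar I(x,y)\,dy\le4k/n$, and each vertical section of $\Gamma$ has length at most $6k/(n\beta)\le6\delta n^{-c}$.

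We first show that $Z$ is close to $\tilde Z=\mathbb E[Z\mid\eta\setminus\Gamma]$. For $0\le s\le\delta$, put

$$\phi_s(y)=y+s\min(y,1-y),\qquad\Phi_s(x,y)=(x,\phi_s(y)).$$

The map $\Phi_s$ preserves patterns, and sends $\eta_s=\eta[\phi_s'(y)]$ to a process distributed as $\eta$. Let $\mathbb E_s$ be conditional expectation given the marked points outside $\Gamma_s=\Phi_s^{-1}\Gamma$. By Lemma 1(ii) and the conditional Poincaré inequality,

$$\begin{aligned}\|Z-\tilde Z\|_2^2=\|(1-\mathbb E_s)f(\eta_s)\|_2^2&\le2\|(1-\mathbb E_s)Z\|_2^2+2\|f(\eta_s)-Z\|_2^2\\&\le2n\int_{\Gamma_s}I+O(kn^{-2c}).\end{aligned}$$

For $s$ uniform in $[0,\delta]$, the probability that $(x,y)\in\Gamma_s$ is at most $\min\{1,6n^{-c}/\min(y,1-y)\}$. Averaging over $s$ and using $n\int I(x,y)\,dx\le2k$ gives $\|Z-\tilde Z\|_2^2=O(kn^{-c}\log n)$.

For $z\notin\Gamma$, apply Lemma 2, with $d-1$ in place of $d$, to $\nabla_z\tilde Z$, whose mean is $I(z)$. By (4),

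$$\operatorname{Var}\tilde Z\le\sum_{i\le d}i\|\tilde Z_i\|_2^2+\frac1{d+1}\sum_{i\ge1}i\|\tilde Z_i\|_2^2\le\Big(8^d\mu^{1/3}+\frac1{d+1}\Big)n\int I .$$

Finally, Lemma 1(ii) lets us replace $Z$ by $f(\pi_n)$. $\square$

**Proof of Theorem 4.** Put $\tau=n\varepsilon^2\le1$. Since $\gamma<\gamma_d$, we can choose $c$ so that

$$\beta\tau^{1-d}=n^{\gamma(2d-1/2)-d+2cd}\le n^{-2c}.\tag{5}$$

Let $a(T)=\mathbb Ef(\eta\cup T)-\mathbb EZ\ge0$. By Lemma 3, it suffices to show that $a(T)=O(n^{-c})$ whenever $T=\{z_1,\dots,z_t\}$, $t\le d$, consists of interior points outside $\Gamma$ with distinct coordinates.

Replace the ordered abscissas $x_{(i)}$ of $T$ by $(1-\varepsilon)x_{(i)}+\varepsilon U_{(i)}$, where the $U_{(i)}$ are uniform order statistics. Treat the ordinates independently in the same way, and call the result $T'$. Every coordinate gap, including those at the boundary, is at least $1-\varepsilon$ times its old value.

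The piecewise linear maps of the axes that take $T'$ to $T$ therefore take $\eta$ to a Poisson process of intensity at least $(1-2\varepsilon)n$. By monotonicity and Lemma 1(i), $\mathbb Ef(\eta\cup T')\ge(1-2\varepsilon)\mathbb Ef(\eta\cup T)$. Thus

$$a(T)\le\mathbb Ea(T')+2\varepsilon(2k+d)=\mathbb Ea(T')+O(n^{-c}).$$

The law of $T'$ is at most $(d!)^2$ times that of independent uniform points $\xi_i\in Q(z_i)$. Let $N=|\eta\cap\bigcup_iQ(z_i)|$, a Poisson variable of mean at most $d$. By Mecke's formula,

$$\begin{aligned}\mathbb E\nabla_{\xi_i}f(\eta\cup\{\xi_1,\dots,\xi_{i-1}\})&\le\tau^{1-i}\,\mathbb E[N^{i-1}\nabla_{\xi_i}Z]\\&\le\tau^{1-d}\big(\bar I(z_i)\log^dn+\mathbb E[N^d;N>\log n]\big).\end{aligned}$$

The last expectation is smaller than any power of $n$, and $\bar I(z_i)\le\beta$. Summing over $i$ and using (5) gives $\mathbb Ea(T')=O(n^{-c})$. $\square$

### The construction

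We count small clusters near the diagonal, using soft cutoffs. This count is not self-bounding. We show that it nearly agrees, on typical permutations, with a function that is.

Fix a small $\theta>0$. Constants in $O(\theta)$ depend only on $j$. Other constants may also depend on $\gamma$ and $\theta$, and $n$ is large. Put

$$M=\kappa n^\gamma,\qquad\ell=n^{1-\gamma+c},\qquad b=\frac M2\Big(\frac n{\ell^2}\Big)^{j-1},\qquad q=\lfloor\theta^2\ell\rfloor,$$

where the constant $\kappa>0$ is chosen at the end. The assumptions of Theorem 5 allow us to fix $c>0$ so small that

$$\ell^2\le n^{1-c},\qquad n^c\ell\sqrt M\le b\le n^{1-c}.\tag{6}$$

The lower bound on $b$ is where $\gamma>\gamma_j$ is needed. With $R=nM^{-1/2}\log^3n$, we then have

$$M\ell/n=\kappa n^c,\qquad Mb/n\ge n^c\sqrt M,\qquad n=o(b^2),\qquad R\le n^{-c}b.\tag{7}$$

Identify a permutation $\sigma$ of length $n$ with its graph in the torus $\mathbb Z_n^2$, with coordinates in $\{1,\dots,n\}$. A *chain* $T$ is a sequence of cells $(x_1,y_1),\dots,(x_j,y_j)$ whose increments $x_{i+1}-x_i$ and $y_{i+1}-y_i$, taken modulo $n$, lie in $(0,\ell)$. The corresponding $2(j-1)$ arcs are its *links*, indexed by $e$, with lengths $s_e$. For $j=1$ there are no links.

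The *offset* of $T$ is $u_T=y_1-x_1$, reduced to $(-n/2,n/2]$. The chain is *central* if $|u_T|\le b$. There are $(1+o(1))Mn^j$ central chains.

Let $\rho(t)=\min\{1,(1-t)_+/\theta\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1+\theta,1-\theta]$ and to $0$ outside $(-1,1)$. Put

$$g_T=\prod_e\rho(s_e/\ell),\qquad\chi_T=\chi(u_T/b),\qquad\psi_T=g_T\chi_T .$$

A *packing* in $\sigma$ is a family of disjoint chains contained in $\sigma$. Among the packings that maximize $\sum g_T$, let $\lambda_T(\sigma)$ be the fraction containing $T$. The *weight* of a set of chains is the sum of their $\lambda_T$. For a function $h$ on chains, put

$$\Lambda_h=\sum_T\lambda_Th_T,\qquad\Lambda=\Lambda_\psi .$$

The chains in $\sigma$ form a hypergraph, and $\lambda_T$ depends only on the component of $T$. For uniform $\sigma$, the mean $\mathbb E\lambda_T$ is invariant under translations of the torus. Given $T\subset\sigma$, the chain is a whole component with probability $1-O(\ell^2/n)$, so

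$$\mathbb E\lambda_T=(1+o(1))n^{-j}.\tag{8}$$

Call $\sigma$ *good* if each component has at most $C_0$ points. A union bound over connected sets of $C_0+1$ cells shows that this fails with probability $O(n(\ell^2/n)^{C_0})$. Choose $C_0$ to make this $O(n^{-2j-5})$.

**Lemma 4** *Let $h=O(1)$ be supported on at most $\mu n^j$ chains. With probability $1-O(n^{-2j-5})$,*

$$|\Lambda_h-\mathbb E\Lambda_h|=O\big(\sqrt{1+\mu}\,\log n\big).$$

*Moreover, $\operatorname{Var}\Lambda\ge(1-O(\theta))M$.*

**Proof.** Talagrand [14, Theorem 5.1] proved that $\mathbb E\exp(d(\sigma,\mathcal A)^2/16)\le1/\mathbb P(\mathcal A)$ for every set $\mathcal A$ of permutations, where

$$d(\sigma,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\pi\in\mathcal A}\sum_{z\in\sigma\setminus\pi}\alpha_z .$$

Consider $Y=\sum_{U\subset\sigma}a(U)$, where $a\ge0$ is bounded and supported on connected unions of chains with at most $C_0$ points. For good $\sigma$, the numbers $\alpha_z=\sum_{z\in U\subset\sigma}a(U)$ satisfy $\|\alpha\|_2^2=O(Y(\sigma))$. Also, $Y(\pi)\ge Y(\sigma)-\sum_{z\in\sigma\setminus\pi}\alpha_z$ for all $\pi$. Hence

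$$\mathbb P(Y\le s)\,\mathbb P(Y\ge t,\ \sigma\text{ good})\le e^{-(t-s)^2/(Ct)},\qquad0\le s<t.$$

Taking $s$, and then $t$, to be a median shows that $Y$ is within $O(\sqrt{1+\mathbb EY}\log n)$ of its median with the required probability.

The definition of $\Lambda_h$ makes sense on subsets of permutations, and is additive over components. Möbius inversion therefore writes it as $\sum_{U\subset\sigma}a(U)$, where the signed coefficient $a(U)$ vanishes unless $U$ is a connected union of chains, one of them in the support of $h$. For good $\sigma$ only sets with $|U|\le C_0$ occur, and their coefficients are bounded.

The terms with $|U|=j$ sum to $Y_h=\sum_{T\subset\sigma}h_T$. The expected number of nonzero terms with $j<|U|\le C_0$ is $O(\mu\ell^2/n)$. Apply the preceding estimate to positive and negative parts. Since $\Lambda_h$ and $Y_h$ are always $O(n^j)$, the exceptional events are negligible in means and variances. This proves the first claim, and also $\operatorname{Var}(\Lambda-Y_\psi)=o(M)$.

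In $\operatorname{Var}Y_\psi$, the diagonal terms contribute $(1-O(\theta))M$. Two chains have negatively correlated indicators only if they share a row or a column. By invariance under diagonal translations, such pairs contribute at least $-O(M^2/n)=-o(M)$. $\square$

Say that a chain is *$e$-marginal* if $|u_T|\le(1-2\theta)b$, $s_e\ge(1-\theta)\ell+2q$, and its other links have length at most $(1-\theta)\ell$. Put $p_0=\lceil1/c\rceil$ and

$$S_p(x,y)=\sum_{T:\,x_1\le x,\ y_1\le y}\lambda_T\,g_T\,\chi^{(p)}(u_T/b).$$

Call $\sigma$ *typical* if it is good and satisfies the following conditions.

**(T1)** $|\Lambda-\mathbb E\Lambda|\le\sqrt M\log^2n$. The central chains have weight at most $(1+\theta)M$, and those with $|u_T|\le2b$ have weight at most $3M$.

**(T2)** For each $e$ and any two arcs of $q$ elements, the central chains whose link $e$ starts in the first arc and ends in the second have weight at most $(1+\theta)q^2M/(n\ell)$.

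**(T3)** For each $e$ and $x$, the $e$-marginal chains with $x$ in the interior of link $e$ have weight at least $(1-O(\theta))\theta\ell M/n$.

**(T4)** For all $x,y$ and $1\le p\le p_0$, we have $|S_p(x,y)|\le(Mb/n)\log n$. Also, $|S_1(x,n)|$ and $|S_1(n,y)|$ are at most $\theta Mb/n$.

**Lemma 5** *A uniform permutation is typical with probability $1-O(n^{-5})$.*

**Proof.** There are $O(n^2)$ conditions. By Lemma 4 and (7), the deviations are negligible in each, so it suffices to check the means. For (T1) use (8).

The central chains whose link $e$ is a given arc of admissible length have expected weight $(1+o(1))M/(n\ell)$. This gives (T2). It also gives (T3), because $(1-O(\theta))\theta\ell^2$ arcs of the required lengths contain $x$, and the remaining restrictions discard a fraction $O(\theta)$ of the chains.

For (T4), the sum of $g_T\,\mathbb E\lambda_T$ over chains with a given first cell does not depend on that cell, and is $O(M/(nb))$. Since $\int\chi^{(p)}=0$, we have $\sum_{u\in\mathbb Z}\chi^{(p)}(u/b)=O(1)$. The condition $y_1\le y$ cuts the band $|u|\le b$ in only $O(b)$ columns, where the partial sum is $O(b)$. Therefore

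$$\mathbb ES_p(x,y)=O\Big(\frac M{nb}(n+b^2)\Big)=O(Mb/n).$$

If $x=n$ or $y=n$, we sum over whole rows or whole columns, and the mean is $O(M/b)=o(Mb/n)$. $\square$

Partition each axis into arcs of between $\ell$ and $2\ell$ elements. These define vertical and horizontal *strips*. For $D\subset\sigma$, put

$$X(D)=\sum_{\text{strips }J}(|D\cap J|-q)_+,\qquad w_z=\sum_{T\ni z\text{ central}}\lambda_T(\sigma)\le1,$$

$$\operatorname{cost}_\sigma(D)=\sum_{z\in D}w_z+\frac Mn\big(C_1\theta|D|+(j-1)X(D)\big).$$

The next lemma is the main step. Insertions destroy chains by stretching their links, while dispersed deletions shorten links. The two effects cancel to first order, which is why the coefficient of $|D|$ can be small.

**Lemma 6** *There is $C_1>0$, depending only on $j$, with the following property. If $\sigma$ and $\pi$ are typical, $|D|\le R$, and $\sigma\setminus D$ occurs as a pattern in $\pi$, then, uniformly,*

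$$\Lambda(\pi)\ge\Lambda(\sigma)-\operatorname{cost}_\sigma(D)-o(\sqrt M).$$

**Proof.** On a component of $\pi$, the values $\chi_T$ differ by $O(\ell/b)$, and the weights $\lambda_T(\pi)$ are optimal for $g$. By (T1) and (6), every packing in $\pi$ therefore has

$$\sum\psi_T\le\Lambda(\pi)+O(M\ell/b)=\Lambda(\pi)+o(\sqrt M).\tag{9}$$

Put $r=|D|$. We obtain $\pi$ from $\sigma$ by $r$ deletions and $r$ insertions. On each axis of $\sigma$, give the insertions half-integer locations consistent with their order relative to the surviving points. A survivor $(x,y)$ moves to $(x+A(x),y+B(y))$. Here $A(x)$ is the number of insertions before $x$ minus the number of deletions before $x$, and $B$ is defined likewise. Both functions are bounded by $r$ and have total variation at most $2r$.

In each strip, *count* only the first $q$ deleted coordinates. Over both axes, $2r-X(D)$ coordinates are counted. Let $d_e$ and $a_e$ be the numbers of counted deletions and of insertions inside link $e$. Note that $d_e\le2q$. For central $T\subset\sigma$, define

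$$\hat g_T=\prod_e\rho\Big(\frac{s_e-d_e}\ell\Big),\quad\tilde g_T=\prod_e\rho\Big(\frac{s_e-d_e+a_e}\ell\Big),\quad\tilde\chi_T=\chi\Big(\frac{u_T+B(y_1)-A(x_1)}b\Big).$$

If $T$ avoids $D$ and $\tilde g_T>0$, its image in $\pi$ is a chain with $\psi\ge\tilde g_T\tilde\chi_T$, since uncounted deletions only shorten links. Averaging (9) over the images of the optimal packings of $\sigma$ gives

$$\Lambda(\pi)+o(\sqrt M)\ge\sum\lambda_T\tilde g_T\tilde\chi_T-\sum_{z\in D}w_z .\tag{10}$$

Here and below, sums over $T$ run over central chains, and $\lambda_T=\lambda_T(\sigma)$. The first sum equals $\Lambda(\sigma)+\Sigma_1+\Sigma_2-\Sigma_3$, where

$$\Sigma_1=\sum\lambda_Tg_T(\tilde\chi_T-\chi_T),\quad\Sigma_2=\sum\lambda_T\tilde\chi_T(\hat g_T-g_T),\quad\Sigma_3=\sum\lambda_T\tilde\chi_T(\hat g_T-\tilde g_T).$$

*Offsets.* Expand $\tilde\chi_T-\chi_T$ to order $p_0$ in $(B(y_1)-A(x_1))/b$. By (7), the total remainder is $O(M(r/b)^{p_0+1})=o(Mr/n)$. By summation by parts and (T4), the first-order term has absolute value at most $6\theta Mr/n$.

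For $p\ge2$, expand $(B-A)^p$ and sum by parts in both variables. The supremum and variation of $A^i$ and $B^i$ are $O(r^i)$, so the term of order $p$ is $O((r/b)^p(Mb/n)\log n)=o(Mr/n)$. Thus

$$|\Sigma_1|\le7\theta Mr/n.\tag{11}$$

*Deletions.* All terms of $\Sigma_2$ are nonnegative. An $e$-marginal chain has $\tilde\chi_T=1$ and $\hat g_T-g_T=d_e/(\theta\ell)$, and no chain is marginal for two links. Summing (T3) over the counted coordinates and the $j-1$ links on each axis gives

$$\Sigma_2\ge(1-O(\theta))(j-1)\big(2r-X(D)\big)M/n.\tag{12}$$

*Insertions.* Bound $\hat g_T-\tilde g_T$ by the sum of the decreases of its factors, and perform the insertions one at a time. Fix $e$ and an insertion at location $t$ on its axis. The factor of link $e$ drops by at most $1/(\theta\ell)$.

Unroll the circle near $t$, and let $\varphi(v)$ be $v$ plus the number of earlier insertions to its left. The factor can drop only if the endpoints $(v,v')$ of the link satisfy

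$$t-\ell<v<t<v'<t+\ell,\qquad(1-\theta)\ell-1<\varphi(v')-\varphi(v)<\ell+2q .$$

Let $E$ be the set of such pairs. As $\varphi$ is strictly increasing and integer-valued, at most $s$ pairs straddling $t$ have $\varphi(v')-\varphi(v)=s$. Hence $|E|\le(1+O(\theta))\theta\ell^2$.

The set $E$ lies between two monotone staircases in a square of side at most $\ell+1$. It therefore meets at most $|E|/q^2+C\ell/q$ boxes of a grid of mesh $q$, with $C$ absolute. By (T2), the affected chains have weight at most

$$(1+\theta)\frac M{n\ell}\big(|E|+C\ell q\big)\le(1+O(\theta))\frac{\theta\ell M}n .$$

Summing over links and insertions gives

$$\Sigma_3\le(1+O(\theta))(j-1)\,2r\,M/n.\tag{13}$$

The leading terms of (12) and (13) cancel, and (10) and (11) complete the proof. $\square$

**Proof of Theorem 5.** We take a supremum of cones, as in McShane's extension of Lipschitz functions. Put

$$\Lambda_0=\mathbb E\Lambda-\sqrt M\log^2n,\qquad K=\big(j+(j+C_1+1)\theta\big)M,$$

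and choose $\kappa$ so that $K=n^\gamma$. For a permutation $\pi$ of any length, define

$$f(\pi)=K+\max_{\sigma,D}\big(\Lambda(\sigma)-\Lambda_0-\operatorname{cost}_\sigma(D)\big)_+ .$$

The maximum is over typical $\sigma$ of length $n$ and sets $D\subset\sigma$ such that $\sigma\setminus D$ occurs as a pattern in $\pi$. Deleting an entry cannot increase $f$. By (T1), $K\le f\le K+2\sqrt M\log^2n$, and a positive term requires $|D|\le R$.

We check that $f/(1+\theta)$ is self-bounding. If $f(\pi)=K$, all differences vanish. Otherwise fix an optimal pair $(\sigma,D)$ and a copy of $\sigma\setminus D$ in $\pi$. Deleting an entry outside the copy leaves $f$ unchanged. Deleting the entry that corresponds to $z\in\sigma$ lowers $f$ by at most

$$\operatorname{cost}_\sigma(D\cup z)-\operatorname{cost}_\sigma(D)\le1+O(M/n)\le1+\theta .$$

At most $2R/q$ strips contain $q$ or more points of $D$, and each has at most $2\ell$ points of $\sigma$. So the increments of $X$, summed over $z$, total at most $4R\ell/q=o(n)$. By (T1),

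$$\sum_i\big(f(\pi)-f(\pi^{(i)})\big)\le j(1+\theta)M+C_1\theta M+o(M)\le K\le f(\pi).$$

Thus $f/(1+\theta)$ satisfies (1) and (2), and is at most $K=n^\gamma$ everywhere.

For typical $\pi$ of length $n$, the choice $(\sigma,D)=(\pi,\emptyset)$ and Lemma 6 give

$$\Lambda(\pi)\le f(\pi)-K+\Lambda_0\le\Lambda(\pi)+o(\sqrt M).$$

The other permutations have probability $O(n^{-5})$, and both $f$ and $\Lambda$ are $O(n)$. Lemma 4 now yields

$$V(n,n^\gamma)\ge\frac{\operatorname{Var}f(\pi_n)}{(1+\theta)^2}\ge(1-O(\theta))M\ge(1-O(\theta))\frac{n^\gamma}j .$$

Let $n\to\infty$ and then $\theta\to0$. $\square$
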